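\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\sc Proof:}}{\strut\hfill$\Box$\medskip}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wU}{\widehat U}
\newcommand{\hh}{\overline h}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}

\title{The Exact Class of Utilities with a Classical Value Function under a Consumption Drawdown Constraint over a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

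\begin{abstract}
We consider finite-horizon consumption and investment in a Black--Scholes market when consumption may not fall below a fraction $b\in(0,1]$ of its past maximum. Guan, Gu, Zhang and Li constructed a classical solution of the associated variational inequality for utilities $U\in C^2$ with $U''<0$. We determine how far these hypotheses can be weakened among continuous, strictly increasing utilities of sublinear power growth, with a concave terminal utility.

The value function is of class $C^{2,1,1}$ if and only if $U$ is continuously differentiable and concave and $c\mapsto U(c)+U(bc)$ is strictly concave. If either concavity condition fails, a unique optimal strategy still exists and the value function is locally $C^{1,1}$ in wealth. However, on a set of times of positive measure, the feedback portfolio has a downward jump and the switching boundary is not strictly increasing in the habit. Thus every non-concave utility is a counterexample.

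For utilities bounded below, and initial habits at which $U$ meets its concave envelope, we also show that concavification overstates the value by at most a factor $2-b$ in wealth. This factor cannot be lowered, even for analytic S-shaped utilities.
\bigskip

\noindent{\bf Mathematics Subject Classification.} 35R35; 91G10; 93E20.
\end{abstract}

\section{Introduction}

In the consumption-investment model of Merton~\cite{Mer}, spending falls whenever wealth does. Dybvig~\cite{Dyb} described an agent who tolerates no decline in consumption, and Arun~\cite{Arun} allowed a decline down to a fraction $b$ of the past maximum. Angoshtari, Bayraktar and Young~\cite{ABY} imposed this drawdown constraint on dividends. Jeon and Park~\cite{JP} treated general concave utility over an infinite horizon. Jeon and Oh~\cite{JO} and Chen, Li, Yi and Yu~\cite{CLYY} treated finite horizons, by optimal stopping and by PDE methods respectively. Tanana~\cite{Tan} developed the convex duality theory in incomplete semimartingale markets.

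Our starting point is the work of Guan, Gu, Zhang and Li~\cite{GGZL}. For a finite horizon and a general utility $U\in C^2$ with $U''<0$, they constructed a $C^{2,1,1}$ solution of the Hamilton--Jacobi--Bellman (HJB) variational inequality and identified it with the value function when it is bounded. They also showed that the wealth at which the habit is raised is strictly increasing in the habit. Their method differentiates the dual equation in the habit and produces a family of obstacle problems with strictly ordered free boundaries. Kim and Wong~\cite{KW} and Jeon~\cite{Jeon} have recently given sufficient conditions for such an ordering in related models with strictly concave utility. We know of no necessary condition for smoothness in this literature.

The question matters because the behavioral motivation for these models suggests utilities with kinks, affine pieces or an S shape. Without the constraint, the dual equation is linear with a locally Lipschitz source, so its solution is classical for all of them. Non-concave utilities are usually handled by passing to the concave envelope, as in Carpenter~\cite{Car} and Reichlin~\cite{Rei}. Li, Yu and Zhang~\cite{LYZ} and Angoshtari, Yu and Yuan~\cite{AYY} used this principle in habit models without a drawdown constraint. In a non-convex singular control problem for electricity storage, De Angelis, Ferrari and Moriarty~\cite{DFM} found repelling boundaries at which second-order smooth fit fails. They also found parameters for which the solution stays classical, so non-convexity does not by itself destroy smoothness.

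We find the exact limit of the regularity theorem of \cite{GGZL} among continuous, strictly increasing utilities of sublinear power growth. First, the value function is $C^2$ in wealth throughout its domain if and only if $U$ is concave and there is no interval $I$ such that $U$ is affine on both $I$ and $bI$. For $b<1$, strict concavity is therefore not necessary, and concavity is not sufficient. Second, every other utility produces a jump of the feedback portfolio, and a failure of strict monotonicity of the switching boundary, at times arbitrarily close to maturity. A unique optimal strategy and local $C^{1,1}$ regularity in wealth remain. Third, the concavification principle fails for every $0<b<1$. If $U$ is bounded below and meets its envelope at the initial habit, the error is at most a factor $2-b$ in wealth, and this constant is sharp.

Several tools are borrowed. The lattice argument goes back to Topkis~\cite{Top}. For concave $U$ we decompose the dual problem into stopping problems, as in Baldursson and Karatzas~\cite{BK} and \cite{JO}; these are the obstacle problems of \cite{GGZL}. Rounding with one common random threshold is the device behind the Lov\'asz extension \cite{Lov}. The main new step is an explicit formula for the source term of the dual equation that holds without concavity. It turns the absence of a jump into a violation of the maximum principle.

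Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:dual} sets up and solves the dual problem, and Section~\ref{sec:eq} derives its equation. Section~\ref{sec:fb} decides when the source term jumps. Section~\ref{sec:V} returns to the original problem and proves the main theorems.

\section{Model formulation}\label{sec:model}

Let $W$ be the coordinate Brownian motion on Wiener space, with its augmented filtration. Fix $r\ge0$, $\mu>r$, $\sigma>0$, $\rho>0$, $T>0$ and $0<b\le1$, and put $\ka=(\mu-r)/\sigma$. An agent who holds the amount $\Pi_s$ in the risky asset and consumes at rate $C_s$ has wealth
\[
\mathrm dX_s=[rX_s+(\mu-r)\Pi_s-C_s]\dd s+\sigma\Pi_s\dd W_s,\qquad X_t=x.
\]
Given an initial habit $h>0$, a progressively measurable pair $(\Pi,C)$ is admissible if $\E\int_t^T(C_s+\Pi_s^2)\dd s<\infty$, $X\ge0$, and
\begin{equation}\label{DD}
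C_s\ge b\max\Big\{h,\sup_{t\le u\le s}C_u\Big\},\qquad t\le s\le T.
\end{equation}
The value function is
\begin{equation}\label{value}
V(x,t,h)=\sup_{\Pi,C}\E\Big[\int_t^Te^{-\rho(s-t)}U(C_s)\dd s+e^{-\rho(T-t)}U_T(X_T)\Big]
\end{equation}
on the domain
\[
\RR_T=\{(x,t,h)\mid x>bh\,a(T-t),\ 0\le t<T,\ h>0\},\qquad a(\tau)=\int_0^\tau e^{-rs}\dd s.
\]
The following assumptions are in force throughout:
\begin{gather}
U:(0,\infty)\to\R\text{ is continuous and strictly increasing},\label{U1}\\
U_T:(0,\infty)\to\R\text{ is concave and nondecreasing},\quad U_T(0):=U_T(0+),\label{U2}\\
U(c),\ U_T(c)\le K(1+c^{1-\gamma})\quad\text{for some }K>0,\ 0<\gamma<1.\label{U3}
\end{gather}
They cover the utilities of \cite{GGZL}, including $U_T\equiv0$. Below, $K$ is a constant that may change from line to line.

Since $V_h$ need not exist, we describe switching by the \emph{target habit}
\[
\HH(x,t,h)=\sup\{k\ge h\mid (x,t,k)\in\RR_T,\ V(x,t,k)=V(x,t,h)\},
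\]
the highest habit that the agent can adopt at no loss. The switching boundary and the feedback portfolio are
\[
x^*(t,h)=\inf\{x>bh\,a(T-t)\mid\HH(x,t,h)>h\},\qquad
\pi^*=-\frac{\mu-r}{\sigma^2}\frac{V_x}{V_{xx}},
\]
with $\inf\emptyset=\infty$. In the setting of \cite{GGZL} these are the functions given the same names there. Here $\pi^*$ simply denotes the maximizer in the HJB equation; optimal strategies will be constructed by replication.

\section{Main results}\label{sec:main}

We begin with the properties that hold for every utility.

\begin{theorem}\label{thm:all}
Assume \eqref{U1}--\eqref{U3}. For each $(x,t,h)\in\RR_T$, Problem \eqref{value} has an optimal strategy, unique up to null sets. The functions $V$, $V_x$ and $V_t$ are continuous on $\RR_T$. For each $(t,h)$, the function $V_x(\cdot,t,h)$ is a decreasing, locally bi-Lipschitz map onto $(0,\infty)$, the function $\HH(\cdot,t,h)$ is finite and nondecreasing, and for almost every $x$,
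\begin{equation}\label{HJB}
-V_t+\frac{\ka^2}{2}\frac{V_x^2}{V_{xx}}-rxV_x+\rho V=\max_{bh\le c\le\HH(x,t,h)}\big(U(c)-cV_x\big).
\end{equation}
\end{theorem}

Equation \eqref{HJB} contains the variational inequality of \cite{GGZL}. Its right side is at least the maximum over $[bh,h]$, with equality unless $\HH>h$, and in that case the right derivative of $V$ in $h$ is zero.

Further regularity is decided by the condition
\begin{equation}\label{N}
U\text{ is concave, and }c\mapsto U(c)+U(bc)\text{ is strictly concave.}
\end{equation}

\begin{theorem}\label{thm:iff}
Assume \eqref{U1}--\eqref{U3}. The following are equivalent:
\begin{itemize}
\item[\rm(a)] condition \eqref{N} holds;
\item[\rm(b)] $\HH(\cdot,t,h)$ is continuous for all $0\le t<T$ and $h>0$;
\item[\rm(c)] $V_{xx}$ exists and is continuous on $\RR_T$;
\item[\rm(d)] $V(\cdot,t,h)\in C^2$ for all $0\le t<T$ and $h>0$.
\end{itemize}
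Moreover, $V\in C^{2,1,1}(\RR_T)$ if and only if \eqref{N} holds and $U\in C^1$.
\end{theorem}

\begin{theorem}\label{thm:jump}
Assume \eqref{U1}--\eqref{U3}, and suppose that \eqref{N} fails. Then there are $h>0$, $t_0\in[0,T)$ and a set $\mathcal T$, meeting every open subinterval of $(t_0,T)$ in positive measure, such that for each $t\in\mathcal T$:
\begin{itemize}
\item[\rm(i)] $\pi^*(x_0-,t,h)>\pi^*(x_0+,t,h)$ at some wealth $x_0$;
\item[\rm(ii)] $x^*(t,\cdot)$ is not strictly increasing.
\end{itemize}
\end{theorem}

The criterion involves neither the market nor the terminal utility, and it is not monotone in $b$. For example, let $U$ be $C^1$ and concave, with $[10,11]$ and $[20,22]$ as its only maximal affine pieces. Then $V\in C^{2,1,1}(\RR_T)$ exactly when
\[
b\in(0,\tfrac5{11}]\cup[\tfrac{11}{20},\tfrac{10}{11}].
\]

One might hope to recover the non-concave case from the concave one. Let $U^\sharp$ be the concave envelope of $U$, and let $V^\sharp$ be the value function with $U^\sharp$ in place of $U$.

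\begin{theorem}\label{thm:gap}
Assume \eqref{U1}--\eqref{U3} and $U(0+)>-\infty$.
\begin{itemize}
\item[\rm(i)] If $(x,t,h)\in\RR_T$ and $U^\sharp(h)=U(h)$, then
\begin{equation}\label{gap}
V(x,t,h)\le V^\sharp(x,t,h)\le V\big((2-b)x,t,h\big).
\end{equation}
\item[\rm(ii)] Let $b<1$, and fix any $r,\mu,\sigma,\rho,T$. Statement {\rm(i)} becomes false if $2-b$ is replaced by a constant $\lambda\in[1,2-b)$, even if only $U_T\equiv0$ and the utilities $U(c)=c^n/(1+c^n)$, $n\ge2$, are considered.
\item[\rm(iii)] Let $b<1$, let $U\in C^1$ be strictly convex on $(0,c_0]$ and strictly concave on $[c_0,\infty)$, and let $h<c_0$. Let $V^\flat$ be the value for the concave envelope of $U$ on the feasible range $[bh,\infty)$. Then $V(x,t,h)<V^\flat(x,t,h)$ for every $t<T$ and all $x$ sufficiently close to $bh\,a(T-t)$.
\end{itemize}
\end{theorem}

For $b=1$, \eqref{gap} is an equality. The examples in (ii) approach the constant $2-b$ near maturity. Part (iii) shows that restricting the envelope to feasible consumption levels does not restore the concavification principle.

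\section{The dual problem}\label{sec:dual}

Write $\tau$ for the time to maturity and restart the clock at $0$. For $y>0$ put
\[
\xi_s=e^{-(r+\ka^2/2)s-\ka W_s},\qquad Y_s=ye^{\rho s}\xi_s,\qquad P_\ep\psi(y)=e^{-\rho\ep}\E\psi(Y_\ep).
\]
The generator of $P_\ep$ is $\LL\psi=\frac12\ka^2y^2\psi_{yy}+(\rho-r)y\psi_y-\rho\psi$. Define
\[
\phi_y(c)=U(c)-yc,\qquad M_y[\alpha,\beta]=\max_{\alpha\le c\le\beta}\phi_y(c),\qquad \wU(y,h)=M_y[bh,h],
\]
and define $M_y[\alpha,\infty)$ likewise. For $0<\alpha\le\beta\le\beta'$,
\begin{equation}\label{cross}
y\mapsto M_y[\alpha,\beta']-M_y[\alpha,\beta]\quad\text{is nonnegative and nonincreasing,}
\end{equation}
because it is the positive part of $(M_y[\beta,\beta']+\beta y)-(M_y[\alpha,\beta]+\beta y)$.

Let $\A(\tau,h)$ be the set of progressive processes $C$ on $[0,\tau)$ such that $bH\le C\le H$ a.e.\ for some finite, progressive, nondecreasing $H\ge h$. We call $C$ a \emph{plan} and $H$ a \emph{ceiling} of $C$, and we identify plans that agree a.e. Every admissible consumption process is a plan. A family of plans is \emph{dominated} if it is bounded by one random variable $Z$ with finite moments of all orders. The ceilings are then bounded by $Z/b$. In particular, a dominated plan satisfies \eqref{DD} after a change on a null set.

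The dual problem, defined for all $y,\tau,h>0$, is
\[
J(y,\tau,h)=\sup_{C\in\A(\tau,h)}\Phi(C),\qquad
\Phi(C)=\E\int_0^\tau e^{-\rho s}\phi_{Y_s}(C_s)\dd s .
\]
It is finite by \eqref{U3}, and convex in $y$ as a supremum of affine functions. The set $\A(\tau,h)$ is closed under $\vee$ and $\wedge$, and
\begin{equation}\label{mod}
\Phi(C\vee C')+\Phi(C\wedge C')=\Phi(C)+\Phi(C').
\end{equation}
Replacing $C$ by $C\vee bk$ gives
\begin{equation}\label{Liph}
0\le J(y,\tau,h)-J(y,\tau,k)\le yb(k-h)a(\tau),\qquad h<k.
\end{equation}

\begin{lemma}\label{lem:exist}
An optimal plan exists. Every optimal plan satisfies
\begin{equation}\label{bound}
bh\le C\le K\big(1+\max_{s\le\tau}Y_s^{-1/\gamma}\big),
\end{equation}
with $K$ independent of $(y,\tau)$ and locally uniform in $h$. Every dominated maximizing sequence has a subsequence whose pointwise upper and lower limits are both optimal.
\end{lemma}

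\begin{proof}
Let $\Lambda(y)$ be the largest maximizer of $\phi_y$ on $[h,\infty)$. It is nonincreasing, and $y(\Lambda-h)\le U(\Lambda)-U(h)$ gives $\Lambda(y)\le K(1+y^{-1/\gamma})$. The process $N_s=\Lambda(\min_{u\le s}Y_u)$ is nondecreasing, hence a plan, and $\phi_{Y_s}(c)<\phi_{Y_s}(N_s)$ for $c>N_s$. So $C\wedge N$ improves on $C$ unless $C\le N$. This proves \eqref{bound} and provides a dominated maximizing sequence.

Let $C^n$ be any such sequence, and pass to a subsequence with $\Phi(C^n)\ge J-2^{-n}$. Since $\Phi\le J$, induction in \eqref{mod} shows that $C^n\vee\dots\vee C^m$ and $C^n\wedge\dots\wedge C^m$ have value at least $J-2^{1-n}$. Let $m\to\infty$ and then $n\to\infty$. The limits are plans, with the corresponding limits of the ceilings as ceilings. They are optimal by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:DP}
Let $H$ be a ceiling of an optimal plan. For $0<\ep<\tau$,
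\begin{equation}\label{DP}
\E\int_0^\ep e^{-\rho s}\wU(Y_s,h)\dd s\le J(y,\tau,h)-P_\ep J(\cdot,\tau-\ep,h)(y)\le\E\int_0^\ep e^{-\rho s}\wU(Y_s,H_s)\dd s.
\end{equation}
\end{lemma}

\begin{proof}
Given the path up to time $\ep$, the remainder of the optimal plan belongs to $\A(\tau-\ep,h)$. This proves the second inequality.

The convex function $J(\cdot,\tau-\ep,h)$ is the supremum of the affine functions given by a sequence of plans, one optimal for each rational $y$. Consume the largest maximizer of $\phi_{Y_s}$ on $[bh,h]$ until time $\ep$. Then follow, on the later increments of $W$, whichever of the first $n$ plans is best at $Y_\ep$. Letting $n\to\infty$ proves the first inequality.
\end{proof}

\begin{proposition}\label{pro:C1}
The optimal plan $C^{y,\tau,h}$ is unique. The functions $J$, $J_y$ and $J_\tau$ are continuous in $(y,\tau,h)$, and
\begin{equation}\label{Jy}
-J_y=\E\int_0^\tau\xi_sC^{y,\tau,h}_s\dd s .
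\end{equation}
For some $n$ we have $|J|+|J_\tau|\le K(y^n+y^{-n})$, locally uniformly in $\tau,h>0$. As $\tau\to0$,
\begin{equation}\label{short}
J/\tau\to M_y[bh,\infty),\qquad J_\tau\to M_y[bh,\infty)\qquad\text{locally uniformly in }y.
\end{equation}
\end{proposition}

\begin{proof}
Brownian scaling gives $J=\tau\sup_{C\in\A(1,h)}\Psi(C;y,\tau)$, where
\[
\Psi(C;y,\tau)=\E\int_0^1\Big[e^{-\rho\tau s}U(C_s)-ye^{-(r+\ka^2/2)\tau s-\ka\sqrt\tau W_s}C_s\Big]\dd s .
\]
By \eqref{bound}, the rescaled optimal plans form a dominated family when $(y,h)$ lies in a compact set and $\tau$ is bounded. Hence $J$ is locally Lipschitz in $(y,\tau)$, and jointly continuous by \eqref{Liph}.

Suppose that the convex function $J(\cdot,\tau,h)$ had a kink at $y$. Since $\E|Y_\ep-y|$ is of order $\sqrt\ep$, we would have $P_\ep J(\cdot,\tau,h)(y)\ge J(y,\tau,h)+\delta\sqrt\ep$ for some $\delta>0$ and all small $\ep$. But \eqref{DP} with horizon $\tau+\ep$ bounds the left side by $J(y,\tau,h)+O(\ep)$. So $J_y$ exists.

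Each optimal plan defines a supporting line, and therefore satisfies \eqref{Jy}. If $C$ and $C'$ are optimal, then so are $C\vee C'$ and $C\wedge C'$ by \eqref{mod}. These two plans are ordered and have the same cost \eqref{Jy}, so $C=C'$.

Let $(y_n,\tau_n,h_n)\to(y,\tau,h)$, with rescaled optimal plans $C^n$ and $C$. Then $C^n\vee bh$ is a dominated maximizing sequence for $(y,\tau,h)$, and it differs from $C^n$ by at most $b|h_n-h|$. By Lemma~\ref{lem:exist} and uniqueness, every subsequence has a further subsequence converging a.e.\ to $C$. Thus
\begin{equation}\label{stab}
C^n\to C\quad\text{in measure.}
\end{equation}
An increment of $J/\tau$ in $(y,\tau)$ lies between the increments of $\Psi$ for the optimal plans at its two endpoints. By the mean value theorem and \eqref{stab}, $J/\tau$ is differentiable, with the jointly continuous gradient $\nabla_{y,\tau}\Psi(C;y,\tau)$. The growth bound now follows from \eqref{bound}.

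Constant plans $c\ge bh$ and the bound $\phi_{Y_s}(C_s)\le M_{Y_s}[bh,\infty)$ give the first limit in \eqref{short}. The second follows from $J_\tau=J/\tau+\tau\Psi_\tau$ and $\Psi_\tau=O(\tau^{-1/2})$.
\end{proof}

The dual target habit is
\[
\hh(y,\tau,h)=\max\{k\ge h\mid J(y,\tau,k)=J(y,\tau,h)\}.
\]
The maximum exists by \eqref{Liph} and the bound $J(y,\tau,k)\le J(y/2,\tau,h)-ybk\,a(\tau)/2$.

\begin{lemma}\label{lem:d}
We have $J_y\to-\infty$ as $y\to0$, and $J_y\to-bh\,a(\tau)$ as $y\to\infty$. For $h<k$, the function
\[
D^{h,k}(y,\tau)=J(y,\tau,h)-J(y,\tau,k)\ge0
\]
is nondecreasing in $y$ and positive for large $y$. The function $\hh(\cdot,\tau,h)$ is nonincreasing and left-continuous.
\end{lemma}

\begin{proof}
Let $C=C^{y,\tau,h}$. Since $C+1$ is a plan,
\[
\E\int_0^\tau e^{-\rho s}\big(U(C_s+1)-U(C_s)\big)\dd s\le y\,a(\tau).
\]
If the cost \eqref{Jy} stayed bounded as $y\to0$, these plans would be bounded in measure. The left side would then stay away from $0$ by \eqref{U1}, which is impossible. The limit at infinity follows from convexity, the bound $J_y\le-bh\,a(\tau)$, and comparison with the constant plan $bh$.

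The minimum of $C^{y,\tau,h}$ and $C^{y,\tau,k}$ lies in $\A(\tau,h)$, and their maximum lies in $\A(\tau,k)$. By \eqref{mod} both are optimal, so $C^{y,\tau,h}\le C^{y,\tau,k}$. Hence $D^{h,k}_y\ge0$ by \eqref{Jy}, and $D_y^{h,k}\to b(k-h)a(\tau)>0$ as $y\to\infty$. The last claim holds because $\hh\ge k$ exactly when $D^{h,k}=0$.
\end{proof}

\section{The equation of the dual problem}\label{sec:eq}

Define
\begin{equation}\label{G}
G(y,\tau,h)=M_y[bh,\hh(y,\tau,h)],\qquad \Gamma(y,\tau,h)=G(y,\tau,h)-\wU(y,h)\ge0.
\end{equation}
By \eqref{cross} and Lemma~\ref{lem:d}, $\Gamma(\cdot,\tau,h)$ is nonincreasing and left-continuous. It is continuous wherever $\hh(\cdot,\tau,h)$ is.

\begin{proposition}\label{pro:eq}
For every $\tau,h>0$, the function $J_y(\cdot,\tau,h)$ is locally Lipschitz, and
\begin{equation}\label{eq}
J_\tau-\LL J=G\qquad\text{for almost every }y.
\end{equation}
\end{proposition}

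\begin{proof}
Use the first inequality in \eqref{DP} with horizon $\tau+\ep$, divide by $\ep$, and integrate against a nonnegative test function of $y$. In the limit, $J_\tau-\LL J\ge\wU(\cdot,h)$ as distributions in $y$. Together with convexity, this shows that $J_{yy}$ is locally bounded.

Fix $y$ at which $J_y(\cdot,\tau,h)$ is differentiable and $\hh(\cdot,\tau,h)$ is continuous. This excludes only a null set. By Taylor's formula, the continuity of $J_\tau$ and the growth bound, the middle term of \eqref{DP} equals $\ep(J_\tau-\LL J)+o(\ep)$. The limit $H_{0+}$ is a constant by Blumenthal's zero-one law. Thus
\begin{equation}\label{two}
\wU(y,h)\le(J_\tau-\LL J)(y,\tau,h)\le\wU(y,H_{0+}).
\end{equation}
The optimal plan belongs to $\A(\tau,H_{0+})$, so $h\le H_{0+}\le\hh$. Hence $J_\tau-\LL J\le G$.

If $h<k<\hh(y,\tau,h)$, then $D^{h,k}(\cdot,\tau)$ vanishes near $y$. Since $D^{h,k}\ge0$, its $\tau$-derivative vanishes there too. So $J_\tau-\LL J$ has the same value at $(y,\tau,h)$ and at $(y,\tau,k)$, and this value is at least $\wU(y,k)$ by \eqref{two} for $k$. Finally, $G=\max_{h\le k\le\hh}\wU(y,k)$.
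\end{proof}

By \eqref{eq}, $\frac12\ka^2y^2J_{yy}+\Gamma$ agrees for almost every $y$ with a continuous function of $(y,\tau,h)$. Since $\wU\le G\le M_y[bh,\infty)$, we have $J(\cdot,\cdot,h)\in W^{2,1}_{\infty,\rm loc}$. Moreover, $J_{yy}$ has one-sided limits in $y$ everywhere, and
\begin{equation}\label{jump}
J_{yy}(y+,\tau,h)-J_{yy}(y-,\tau,h)=\frac{2}{\ka^2y^2}\big(\Gamma(y,\tau,h)-\Gamma(y+,\tau,h)\big)\ge0 .
\end{equation}

\begin{lemma}\label{lem:limit}
{\rm(i)} If $\Gamma(\cdot,\tau,h)$ is continuous for every $(\tau,h)$, then $\Gamma$ and $J_{yy}$ are jointly continuous.

{\rm(ii)} If $h<k$, $m>0$ and $M_m[bh,k]<M_m[bh,\infty)$, then $\hh(m,\tau,h)>k$ for all small $\tau$.
\end{lemma}

\begin{proof}
Monotone functions that converge as distributions to a continuous function converge locally uniformly. By Proposition~\ref{pro:C1}, $\Gamma=J_\tau-\LL J-\wU$ depends continuously on $(\tau,h)$ as a distribution in $y$. This proves (i). By \eqref{short}, this distribution tends to $M_y[bh,\infty)-\wU(y,h)$ as $\tau\to0$. Hence $G(m,\tau,h)\to M_m[bh,\infty)$, and (ii) follows from \eqref{G}.
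\end{proof}

To invert the dual transformation we also need a lower bound on $J_{yy}$.

\begin{proposition}\label{pro:convex}
For fixed $\tau,h>0$, the function $J_{yy}(\cdot,\tau,h)$ is locally bounded away from zero.
\end{proposition}

\begin{proof}
Let $\mathrm d\QQ=e^{r\tau}\xi_\tau\dd\mathbb P$, so that $B_s=W_s+\ka s$ is a $\QQ$-Brownian motion. Write $C^y=C^{y,\tau,h}$ and $S^y=\int_0^\tau e^{-rs}C^y_s\dd s$. Then $-J_y=\E^\QQ S^y$. Fix $y_0>0$.

We claim that $S^{y_0}$ is not a.s.\ constant. Otherwise $S^{y_0}\ge bH_{\tau/2}\int_{\tau/2}^\tau e^{-rs}\dd s$ shows that $C^{y_0}\le n$ on $[0,\tau/2]$ for a constant $n$. On the event $\{Y_{\tau/4}<\ep\}$, replace $C^{y_0}$ by $C^{y_0}\vee(n+1)$ from time $\tau/4$ on. The result is a plan. Conditionally on this event, the payoff increases by at least
\[
\big(U(n+1)-U(n)\big)\int_{\tau/4}^{\tau/2}e^{-\rho s}\dd s-(n+1)\tau\ep .
\]
This is positive for small $\ep$, contrary to optimality.

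By martingale representation and the density of simple integrands, there are $s_1<s_2\le\tau$ and $A\in\mathcal F_{s_1}$ such that
\[
\beta(y):=\E^\QQ\big[S^y\mathbf 1_A(B_{s_2}-B_{s_1})\big]
\]
is nonzero at $y_0$. By \eqref{stab}, $|\beta|$ is bounded away from zero near $y_0$.

Evaluate $C^y$ on the shifted path $W_s+\eta\mathbf 1_A(s\wedge s_2-s_1)^+$. The shift is nonanticipative and preserves null sets, so this defines a plan. Let $u(\eta)$ be its expected discounted utility and $p(\eta)$ its cost. By Girsanov's theorem,
\[
p(\eta)=\E^\QQ\Big[S^y\exp\Big(\mathbf 1_A\big(\eta(B_{s_2}-B_{s_1})-\tfrac12\eta^2(s_2-s_1)\big)\Big)\Big],
\]
and $u$ has the analogous form under $\mathbb P$. So $u''$ and $p''$ are uniformly bounded for $|\eta|\le1$ and $y$ near $y_0$. Also $p'(0)=\beta(y)$, and $u'(0)=yp'(0)$ by optimality. For small $\delta$ and $\eta$ we obtain
\[
J(y+\delta)\ge u(\eta)-(y+\delta)p(\eta)\ge J(y)+\delta J_y(y)-\delta\eta\beta(y)-K\eta^2 .
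\]
The choice $\eta=-\delta\beta(y)/(2K)$ gives $J_{yy}\ge\beta(y)^2/(2K)$ a.e.\ near $y_0$.
\end{proof}

\section{The free boundary of the dual problem}\label{sec:fb}

\subsection{Continuity under condition \eqref{N}}

In this subsection $U$ is concave and $U'$ is its right derivative. Thus $U'>0$ and $U'(\infty)=0$. The function $\wU(y,\cdot)$ is concave, with right derivative
\[
f(y,k)=(U'(k)-y)^+-b\,(y-U'(bk))^+ .
\]
Consider the optimal stopping problems
\[
w(y,\tau,k)=\sup_{\theta\le\tau}\E\int_0^\theta-e^{-\rho s}f(Y_s,k)\dd s\ \ge0 .
\]
The function $w$ is continuous in $(y,\tau)$ and nondecreasing in $k$. For a finite-horizon Markov stopping problem with a continuous value function and a continuous, integrably bounded reward, the first entry into the stopping set is optimal \cite[Chapter~I]{PS}. Here that time is
\[
\theta_k=\inf\{s\ge0\mid w(Y_s,\tau-s,k)=0\}\le\tau,
\]
and it is nondecreasing in $k$.

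Put $p=U'(k)$. For $y>p$, stop when $Y$ first hits $p$. Until then the reward $-f=b(Y-U'(bk))^+$ is nonnegative. The density at $z>p$ of $Y_s$ killed at $p$ is the lognormal density multiplied by $1-\exp(-2\ln(y/p)\ln(z/p)/(\ka^2s))$. Hence, for $\tau>0$,
\begin{equation}\label{hopf}
w(y,\tau,k)>0\ \text{ for }y>p,\qquad \liminf_{y\downarrow p}\frac{w(y,\tau,k)}{y-p}>0 .
\end{equation}

\begin{lemma}\label{lem:layer}
If $U$ is concave, then
\begin{equation}\label{layer}
D^{h,k}(y,\tau)=\int_h^kw(y,\tau,l)\dd l .
\end{equation}
The optimal plan maximizes $\phi_{Y_s}$ over $[bH_s,H_s]$, where $H_s=h\vee\sup\{k\mid\theta_k<s\}$.
\end{lemma}

\begin{proof}
We have $J=\sup_H\E\int_0^\tau e^{-\rho s}\wU(Y_s,H_s)\dd s$, the supremum being over all ceilings. With $\theta_l^H=\inf\{s\mid H_s>l\}\wedge\tau$, this expectation equals
\[
\E\int_0^\tau e^{-\rho s}\wU(Y_s,h)\dd s+\int_h^\infty\E\int_{\theta^H_l}^\tau e^{-\rho s}f(Y_s,l)\dd s\dd l .
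\]
Fubini's theorem applies because $\int_h^\infty f^+(y,l)\dd l=M_y[h,\infty)-\phi_y(h)$. The integrand in $l$ is at most $\E\int_0^\tau e^{-\rho s}f(Y_s,l)\dd s+w(y,\tau,l)$. The process $H$ in the statement attains this bound for almost every $l$, since the times $\theta_l$ are ordered. It is finite because $\theta_l<\tau$ forces $\min_{s\le\tau}Y_s\le U'(l)$, by \eqref{hopf}. Subtracting the resulting formulas for $h$ and $k$ gives \eqref{layer}.
\end{proof}

\begin{proposition}\label{pro:cont}
If \eqref{N} holds, then $\hh(\cdot,\tau,h)$ is continuous for all $\tau,h>0$.
\end{proposition}

\begin{proof}
Suppose that $k_1:=\hh(y_*+,\tau,h)<\hh(y_*,\tau,h)=:k_2$. By \eqref{layer}, for each $k\in(k_1,k_2)$ we have $w(y,\tau,k)=0$ exactly when $y\le y_*$. In particular, $\hh(y,\tau,k)=k$ for $y>y_*$.

\emph{Step 1: expansion at $y_*$.} Let $k_1<l<l'<k_2$ and $D=D^{l,l'}$. At $(y_*,\tau)$ we have $D=D_y=D_\tau=0$. For almost every $y>y_*$, \eqref{eq} gives $D_\tau-\LL D=\wU(y,l)-\wU(y,l')$. Hence, as $\delta\downarrow0$,
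\[
\int_l^{l'}w(y_*+\delta,\tau,k)\dd k=\frac{\delta^2}{\ka^2y_*^2}\int_l^{l'}f(y_*,k)\dd k+o(\delta^2).
\]
The value of $w$ at $k$ lies between its averages over $[k-\eta,k]$ and $[k,k+\eta]$. Therefore
\begin{equation}\label{quad}
\lim_{\delta\downarrow0}\frac{w(y_*+\delta,\tau,k)}{\delta^2}=\frac{f(y_*,k)}{\ka^2y_*^2}
\end{equation}
whenever $k\in(k_1,k_2)$ and $U'$ is continuous at $k$ and at $bk$. For such $k$, \eqref{hopf} and \eqref{quad} force $y_*<U'(k)$. So $f(y_*,k)=U'(k)-y_*>0$.

Choose two such levels $k<k'$. Put $p=U'(k)$, $q=U'(bk)$, $p'=U'(k')$ and $q'=U'(bk')$. Since $w$ is nondecreasing in the level, \eqref{quad} gives $p'\ge p$. Thus $p'=p$, and the limits \eqref{quad} at $k$ and $k'$ are equal and positive. Condition \eqref{N} gives $p'+bq'<p+bq$, so $p\le q'<q$.

\emph{Step 2: the two limits cannot be equal.} Let
\[
\Delta(y)=f(y,k)-f(y,k')=b\big[(y-q')^+-(y-q)^+\big]\ge0 .
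\]
Start from $y<p$ and use $\theta=\theta_k$ in both stopping problems. Then
\begin{equation}\label{comp}
\begin{aligned}
w(y,\tau,k')-w(y,\tau,k)&\ge\E\int_0^\theta e^{-\rho s}\Delta(Y_s)\dd s,\\
w(y,\tau,k)&\le\E\int_0^\theta e^{-\rho s}b(Y_s-q)^+\dd s .
\end{aligned}
\end{equation}
Let $\alpha_1<\beta_1<\alpha_2<\cdots$ be the alternating hitting times of $q$ and $q'$ by $Y$. The second integrand vanishes outside the intervals $[\alpha_n,\beta_n)$. On these intervals $Y>p$, so \eqref{hopf} gives $\theta\ge\beta_n\wedge\tau$ on $\{\alpha_n<\theta\}$.

For $Y$ started at $q$, let $\beta$ be the hitting time of $q'$. There are $K_1,K_2>0$ such that, for all $0\le u\le\tau$,
\[
\E\int_0^{u\wedge\beta}e^{-\rho s}b(Y_s-q)^+\dd s\le K_1u,\qquad
\E\int_0^{u\wedge\beta}e^{-\rho s}\Delta(Y_s)\dd s\ge K_2u .
\]
The second bound holds because $Y$ stays above $(q+q')/2$ on $[0,\tau]$ with positive probability. Apply the strong Markov property at each $\alpha_n$, with $u=\tau-\alpha_n$, and sum over $n$. By \eqref{comp},
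\[
w(y,\tau,k')\ge(1+K_2/K_1)\,w(y,\tau,k)\qquad\text{for all }y<p.
\]
This contradicts Step 1.
\end{proof}

\subsection{Jumps when condition \eqref{N} fails}

We return to general $U$. The first step is to find a range of habits such that a target inside it contributes nothing to $\Gamma$.

\begin{lemma}\label{lem:pair}
If \eqref{N} fails, there are $0<h<k$, $m>0$ and $\tau_0>0$ such that, for $0<\tau<\tau_0$,
\begin{equation}\label{pair}
\hh(m,\tau,h)>k,\qquad\text{and}\qquad\Gamma(y,\tau,h)=0\ \text{ whenever }\ \hh(y,\tau,h)<k .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Case 1: $U$ is concave.} Then $U$ is affine on $[h,k]$ and on $[bh,bk]$ for some $h<k$. So $w(y,\tau,l)$ does not depend on $l\in[h,k)$. By \eqref{layer}, $\hh<k$ implies $\hh=h$, and hence $\Gamma=0$. Choose $m$ so small that $\phi_m(k+1)>U(k)$, and apply Lemma~\ref{lem:limit}(ii).

\textbf{Case 2: $U$ is not concave.} Choose $c_1<k<c_2$ such that $U(k)$ lies strictly below the chord over $[c_1,c_2]$. Put $\alpha=bc_1$. Then $k$ does not maximize $\phi_y$ on $[\alpha,\infty)$ for any $y$.

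The continuous function $M_y[k,\infty)-M_y[\alpha,k]$ is positive for small $y$ and negative for large $y$. Let $y_0$ be a zero. Then $\phi_{y_0}$ attains its maximum over $[\alpha,\infty)$ on both sides of $k$, but not at $k$. For $m<y_0$ close to $y_0$ it follows that
\[
\phi_m(k)<M_m[\alpha,k]<M_m[k,\infty).
\]
Let $c_*<k$ maximize $\phi_m$ on $[\alpha,k]$, and put $h=\max\{c_1,c_*\}<k$. Then $\alpha\le bh\le c_*\le h$, so
\[
\wU(m,h)=M_m[bh,k]<M_m[bh,\infty).
\]
Lemma~\ref{lem:limit}(ii) gives the first part of \eqref{pair}. If $\hh(y,\tau,h)<k$, then $y>m$, and \eqref{cross} gives $M_y[bh,k]=\wU(y,h)$. Thus $\Gamma(y,\tau,h)=0$.
\end{proof}

\begin{proposition}\label{pro:jump}
Let $h,k,m,\tau_0$ satisfy \eqref{pair}. Every open subinterval of $(0,\tau_0)$ contains a set of $\tau$ of positive measure for which $\Gamma(\cdot,\tau,h)$ is discontinuous.
\end{proposition}

\begin{proof}
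Write $D=D^{h,k}$. For $\tau<\tau_0$, Lemma~\ref{lem:d} shows that the zero set of $D(\cdot,\tau)$ is an interval $(0,y_1(\tau)]$ with $m\le y_1(\tau)<\infty$. By \eqref{pair}, $\Gamma(y,\tau,h)=0$ for $y>y_1(\tau)$. So the jump at $y_1(\tau)$ has size $j(\tau)=\Gamma(y_1(\tau),\tau,h)$. This is a Borel function, since $y_1$ and $\hh$ are upper semicontinuous.

We claim that
\begin{equation}\label{GG}
j(\tau)=0\quad\Longrightarrow\quad G(y,\tau,h)\ge G(y,\tau,k)\ \text{ for all }y>0 .
\end{equation}
For $y\le y_1$, the habits $h$ and $k$ have the same target, so the inequality follows from \eqref{G}. Let $k_*$ be their common target at $y_1$. The equality $j(\tau)=0$ says that $M_{y_1}[bh,k_*]=\wU(y_1,h)$. For $y>y_1$ we have $\hh(y,\tau,k)\le k_*$, and \eqref{cross} yields
\[
G(y,\tau,k)\le M_y[bh,k_*]=\wU(y,h)\le G(y,\tau,h).
\]
This proves \eqref{GG}.

Suppose that $j=0$ a.e.\ on $[\tau-\ep,\tau]\subset(0,\tau_0)$. By \eqref{eq} and \eqref{GG}, $D_\tau-\LL D\ge0$ a.e.\ on this strip. It\^o's formula is valid for $W^{2,1}_{\infty,\rm loc}$ functions of a nondegenerate diffusion \cite[Section~2.10]{Kry}. So $e^{-\rho s}D(Y_s,\tau-s)$, $0\le s\le\ep$, is a nonnegative local supermartingale, and hence a supermartingale. Starting from $Y_0=m$ gives
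\[
0=D(m,\tau)\ge e^{-\rho\ep}\,\E D(Y_\ep,\tau-\ep).
\]
The right side is positive because $D(y,\tau-\ep)>0$ for large $y$. This is a contradiction.
\end{proof}

\section{The solution and the free boundary of the original problem}\label{sec:V}

\subsection{Proof of Theorem~\ref{thm:all}}

Let $\tau=T-t$ and $\widetilde U_T(y)=\sup_{x\ge0}(U_T(x)-xy)$. Put
\[
g(y,\tau)=P_\tau\widetilde U_T(y),\qquad v=J+g .
\]
For $\tau>0$, the function $g$ is smooth, convex and nonincreasing in $y$. It satisfies $g_\tau=\LL g$, and $g_y\to0$ as $y\to\infty$. Since $Y_\tau$ has a density, $X^y=-\widetilde U_T'(Y_\tau)$ is a.s.\ the unique maximizer of $U_T(x)-xY_\tau$. It has all moments by \eqref{U3}, and $-g_y=\E[\xi_\tau X^y]$.

By Lemma~\ref{lem:d} and Propositions~\ref{pro:eq} and \ref{pro:convex}, $-v_y(\cdot,\tau,h)$ is a decreasing, locally bi-Lipschitz map of $(0,\infty)$ onto $(bh\,a(\tau),\infty)$. Let $y$ solve $-v_y(y,\tau,h)=x$. It depends continuously on $(x,t,h)$.

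For any admissible strategy, $\xi_sX_s+\int_0^s\xi_uC_u\dd u$ is a nonnegative local martingale. Hence
\begin{equation}\label{budget}
\E\Big[\int_0^\tau\xi_sC_s\dd s+\xi_\tau X_\tau\Big]\le x,
\end{equation}
and the expected utility is at most $v(y,\tau,h)+xy$. This bound is attained exactly when $C=C^{y,\tau,h}$, $X_\tau=X^y$, and \eqref{budget} is an equality.

By \eqref{Jy}, this pair costs exactly $x$. Martingale representation gives a portfolio that finances it with nonnegative wealth. The portfolio is square integrable, by \eqref{bound} and the Burkholder--Davis--Gundy and H\"older inequalities. Equality in \eqref{budget} makes the local martingale a martingale, which determines the wealth process and the portfolio. So the optimal strategy exists and is unique, and
\begin{equation}\label{dual}
V(x,t,h)=\min_{y'>0}\big(v(y',\tau,h)+xy'\big),\qquad V_x=y,\qquad V_t=-v_\tau,\qquad V_{xx}=-\frac1{v_{yy}},
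\end{equation}
the last identity holding wherever $v_{yy}$ exists.

Let $k>h$. If $(x,t,k)\in\RR_T$ and $V(x,t,k)=V(x,t,h)$, uniqueness gives $C^{y,\tau,h}\in\A(\tau,k)$. So $D^{h,k}(y,\tau)=0$. Conversely, if $D^{h,k}(y,\tau)=0$, then $v$ and $v_y$ agree at $(y,\tau,h)$ and $(y,\tau,k)$. So $(x,t,k)\in\RR_T$ and $V(x,t,k)=V(x,t,h)$. Therefore the supremum defining $\HH$ is attained, and
\begin{equation}\label{HH}
\HH(x,t,h)=\hh\big(V_x(x,t,h),\tau,h\big).
\end{equation}
In particular, $\HH$ is finite and nondecreasing in $x$. Substituting \eqref{dual} and \eqref{HH} into $v_\tau-\LL v=G$ gives \eqref{HJB}.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:jump}}

Take $h$ and $\tau_0\le T$ from Lemma~\ref{lem:pair}. Put $t_0=T-\tau_0$ and $\mathcal T=\{t\in(t_0,T)\mid j(T-t)>0\}$, with $j$ as in the proof of Proposition~\ref{pro:jump}. That proof shows that $\mathcal T$ meets every open subinterval in positive measure.

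Let $t\in\mathcal T$ and $x_0=-v_y(y_1(\tau),\tau,h)$. Since $\pi^*=(\mu-r)\sigma^{-2}yv_{yy}$ and $y$ decreases in $x$, \eqref{jump} gives
\[
\pi^*(x_0-,t,h)-\pi^*(x_0+,t,h)=\frac{2j(\tau)}{(\mu-r)\,y_1(\tau)}>0 .
\]
This proves (i).

A jump of $\Gamma$ requires a jump of $\hh$. So $k_1:=\HH(x_0-,t,h)<\HH(x_0,t,h)=:k_2$. For $l\in[k_1,k_2)$ we have $\HH(x_0,t,l)=k_2>l$, and hence $x^*(t,l)\le x_0$. For $x<x_0$, the level $l_x=\HH(x,t,h)\le k_1$ satisfies $\HH(x,t,l_x)=l_x$, and hence $x^*(t,l_x)\ge x$. If $x^*(t,\cdot)$ is nondecreasing, it must therefore equal $x_0$ on all of $[k_1,k_2)$. This proves (ii).\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:iff}}

If (a) holds, Proposition~\ref{pro:cont} and \eqref{HH} give (b). Lemma~\ref{lem:limit}(i) and \eqref{dual} then give (c), and hence (d). If (a) fails, the preceding proof shows that (b) and (d) fail, and so does (c).

Suppose that \eqref{N} holds and $U\in C^1$. Then $w$ is jointly continuous, and $v_h=-w$ by \eqref{layer}. The envelope theorem applied to \eqref{dual} shows that $V_h=-w(V_x,\tau,h)$ is continuous. Thus $V\in C^{2,1,1}(\RR_T)$.

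Conversely, let $V\in C^{2,1,1}(\RR_T)$. Then \eqref{N} holds, and $v(y,\tau,\cdot)$ is concave by \eqref{layer}. At each $k$ it is touched from below by the differentiable function $V(x,t,\cdot)-xy$, where $x=-v_y(y,\tau,k)$. So it is differentiable, which means that $w(y,\tau,k-)=w(y,\tau,k+)$.

Suppose that $U$ has a kink at $bk$. Then $f(\cdot,k-)-f(\cdot,k+)$ is nonnegative, and it is positive for large $y$. The limits $w(y,\tau,k\pm)$ are the values of the stopping problems for $f(\cdot,k\pm)$. For large $y$, the optimal time for $f(\cdot,k-)$ is positive, as in \eqref{hopf}. Using it in the other problem gives $w(y,\tau,k+)>w(y,\tau,k-)$, a contradiction. Hence $U\in C^1$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:gap}}

(i) The first inequality follows from $U\le U^\sharp$. Extend $U$ continuously to $0$. The envelope $U^\sharp$ again satisfies \eqref{U1} and \eqref{U3}. The set $\{U<U^\sharp\}$ is a union of disjoint bounded open intervals $(c_1,c_2)$, on each of which $U^\sharp$ is affine. For $\nu\in(0,1)$, put $R_\nu(c)=c$ outside these intervals. Inside $(c_1,c_2)$, put
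\[
R_\nu(c)=\begin{cases}c_1,&c\le c_1+\nu(c_2-c_1),\\ c_2,&c>c_1+\nu(c_2-c_1).\end{cases}
\]
Then $R_\nu$ is nondecreasing, $R_\nu(h)=h$, and
\[
\int_0^1R_\nu(c)\dd\nu=c,\qquad\int_0^1U(R_\nu(c))\dd\nu=U^\sharp(c).
\]
Let $C\in\A(\tau,h)$ have ceiling $H$. The process $R_\nu(C)$ may violate the constraint, but
\[
C^\nu=(1-b)R_\nu(C)+bR_\nu(H)
\]
is a plan with ceiling $R_\nu(H)\ge h$. Since $C^\nu\ge R_\nu(C)$ and $bH\le C$,
\[
\int_0^1U(C^\nu)\dd\nu\ge U^\sharp(C),\qquad\int_0^1C^\nu\dd\nu=(1-b)C+bH\le(2-b)C .
\]
Averaging over $\nu$ gives $J(y/(2-b),\tau,h)\ge J^\sharp(y,\tau,h)$, where $J^\sharp$ is the dual value for $U^\sharp$. Also $g(y/(2-b),\tau)\ge g(y,\tau)$. By \eqref{dual},
\[
V((2-b)x,t,h)=\min_{y>0}\Big(v\big(\tfrac y{2-b},\tau,h\big)+xy\Big)\ge V^\sharp(x,t,h).
\]

(ii) Let $U_n(c)=c^n/(1+c^n)$ and $U_T\equiv0$. The ratio $U_n(c)/c$ is largest at $h_n=(n-1)^{1/n}\ge1$. Hence $U_n^\sharp(h_n)=U_n(h_n)$, and $U_n^\sharp(z)=z(1-1/n)/h_n$ for $z\le h_n$.

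Suppose that (i) holds for these utilities with the constant $\lambda\ge1$. Fix $z\in(b,1)$, and take $n$ so large that $z>bh_n$. The wealth $x=z\,a(\tau)$ finances the constant plan $z$. So for every $y>0$,
\[
U_n^\sharp(z)\int_0^\tau e^{-\rho s}\dd s\le V^\sharp(x,t,h_n)\le V(\lambda x,t,h_n)\le J(y,\tau,h_n)+\lambda yz\,a(\tau).
\]
Divide by $\tau$ and let $\tau\to0$. By \eqref{short},
\[
U_n^\sharp(z)\le\max_{c\ge bh_n}\big(U_n(c)-yc\big)+\lambda yz .
\]
Take $y=1/(1-b)$ and a small $\eta>0$. Then $U_n(c)-yc\le(1-\eta)^n-yb$ for $b\le c\le1-\eta$, and $U_n(c)-yc\le y\eta-yb$ for $c\ge1-\eta$. Letting $n\to\infty$ and then $\eta\to0$ yields $(1-b)z\le\lambda z-b$. As $z\downarrow b$, this gives $\lambda\ge2-b$.

(iii) Extend the envelope on $[bh,\infty)$ affinely to $(0,bh)$, and call it $U^\flat$. There is $c_2\ge c_0$ such that $U^\flat$ is affine on $(0,c_2]$, exceeds $U$ on $(bh,c_2)$, and equals $U$ on $[c_2,\infty)$. Let $y_0$ be the slope of the affine part. All dual objects below refer to $U^\flat$.

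Choose $c_2<k<k'<c_2/b$ and $m\in(U'(k'),U'(k))$. By Lemma~\ref{lem:limit}(ii) and \eqref{layer}, there is $\ep\in(0,\tau)$ such that $w(y,\ep,k)=0$ for all $y\le m$. If $x$ is close to $bh\,a(\tau)$, then $Y_0=V^\flat_x(x,t,h)>U'(k')$. In that case the event
\[
\Big\{\min_{0\le s\le\tau}Y_s>U'(k'),\quad Y_{\tau-\ep}<m,\quad\min_{\tau-\ep/2\le s\le\tau}Y_s>y_0\Big\}
\]
has positive probability. On it, $\theta_k\le\tau-\ep$ and $\theta_{k'}=\tau$. By Lemma~\ref{lem:layer}, during $[\tau-\ep/2,\tau)$ we then have $k\le H_s\le k'$ and $C_s=bH_s\in(bh,c_2)$. So the unique optimal strategy for $U^\flat$ satisfies $U(C)<U^\flat(C)$ on a set of positive measure.

If $V(x,t,h)=V^\flat(x,t,h)$, the optimal strategy for $U$ would also be optimal for $U^\flat$, with $U(C)=U^\flat(C)$ a.e. This contradicts uniqueness, so $V(x,t,h)<V^\flat(x,t,h)$.\hfill$\Box$

\end{document}
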